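# Ratio-Only Off-Policy Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the average reward of a continuing task can be maximized off-policy, globally and at the minimax rate, from models of density ratios alone. No value function is modeled, no Bellman completeness is assumed, and the data need only cover the policy we compete with. The reason is that the true density ratio of a policy is itself a test function that exposes incorrect ratios for that policy. This yields the Ratio-Only Actor-Critic (ROAC) algorithm, which alternates two least-squares regressions. With coverage coefficient $C$, model dimension $D$ and bias span $H$, ROAC finds an $\varepsilon$-optimal policy from $\tilde O(CDH^2/\varepsilon^2)$ independent transitions. We prove a matching lower bound, so the dependence on $H$ is quadratic, whereas in the tabular setting it is linear.

## 1 Introduction

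An off-policy agent in a continuing task learns from the transitions of a behavior policy, but it is judged by the long-run reward of the policy it deploys. This criterion is the *alternative life objective*. Classical off-policy actor-critic methods (Degris et al., 2012; Imani et al., 2018) optimize the *excursion objective*, which weights states as the behavior policy does. Zhang, Boehmer and Whiteson (2019) showed that the two objectives can prefer different policies. Regarding direct optimization of the first as infeasible, they interpolated between the two and estimated the resulting gradient from a density ratio, a value function and two emphatic traces.

The underlying question is what an agent must be able to represent in order to optimize the alternative life objective, and how much data and computation it then needs. Existing global guarantees for off-policy control in large state spaces rest on a model of values or dynamics, or on a *completeness* condition, which asks a function class to contain the Bellman images of all candidate solutions. Recently, van der Laan and Kallus (2026) showed that a model of the density ratio is enough to *evaluate* a fixed policy. Control is harder, because the agent must search over policies and reject those that only appear to be good. Without discounting, there is also no contraction to rely on in general.

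We make three contributions. First, we prove that a model containing the ratios of the actor's policies can certify the Bellman flow equation, which is the job usually given to completeness (Theorem 1). Second, we use this certificate to reduce global optimization of the alternative life objective to polynomially many least-squares regressions (Theorem 2). The guarantee tolerates misspecification, and the regressions are convex for linear and log-linear models. Third, we show that the sample complexity is optimal simultaneously in coverage, model size, bias span and accuracy (Theorem 3).

## 2 Background

We consider an MDP with finite but arbitrarily large state and action spaces $\mathcal S$ and $\mathcal A$, and rewards in $[0,1]$. Functions on $\mathcal S$ are treated as column vectors, and $\mathrm{sp}(g)\doteq\max g-\min g$. A stationary policy $\pi$ has transition matrix $P_\pi$, expected reward vector $r_\pi$ and stationary distribution $d_\pi$ (any one, if there are several). Its average reward is
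$$J(\pi)\doteq d_\pi^\top r_\pi .$$
With a constant discount $\gamma$ and unit interest, the alternative life objective equals $J(\pi)/(1-\gamma)$, so we work with $J$. If $P_\pi$ is irreducible, the equation $h_\pi-P_\pi h_\pi=r_\pi-J(\pi)\mathbf 1$ determines the differential value function $h_\pi$ up to a constant. The *bias span* is $H(\pi)\doteq\mathrm{sp}(h_\pi)$.

**Data:** The behavior policy $\mu$ is known, gives every action positive probability, and induces an irreducible chain. The agent has $n$ independent transitions $(S,A,R,S')$ with $S\sim d_\mu$ and $A\sim\mu(\cdot|S)$. Section 4 explains how to obtain them from one trajectory. We write $\mathbb E$ for the expectation over one transition, $\hat{\mathbb E}$ for the average over the data, and
$$\Delta g\doteq g(S')-g(S).$$

**Prediction:** The density ratio of $\pi$ is $\bar c_\pi\doteq d_\pi/d_\mu$, and its *weight* is $w_\pi(s,a)\doteq\bar c_\pi(s)\pi(a|s)/\mu(a|s)$. Inside expectations, weights are evaluated at $(S,A)$. Stationarity of $d_\pi$ gives
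$$\mathbb E[w_\pi]=1,\qquad \mathbb E[w_\pi R]=J(\pi),\qquad \mathbb E[w_\pi\Delta g]=0\quad\text{for every } g. \tag{1}$$
The last identity is the Bellman flow equation.

**Control:** Any $w:\mathcal S\times\mathcal A\to[0,\infty)$ proposes both a policy and a guess at its stationary distribution:
$$c_w(s)\doteq\sum_a\mu(a|s)w(s,a),\qquad \pi_w(a|s)\doteq\frac{\mu(a|s)w(s,a)}{c_w(s)},\qquad d_w(s)\doteq\frac{d_\mu(s)c_w(s)}{Z_w},$$
where $Z_w\doteq\mathbb E[w]$. We call $w$ *regular* if $c_w>0$ and $P_{\pi_w}$ is irreducible. Every strictly positive $w$ is regular. With $d'_w\doteq P_{\pi_w}^\top d_w$,
$$\mathbb E[wR]=Z_w\,d_w^\top r_{\pi_w},\qquad \mathbb E[w\Delta g]=Z_w\,(d'_w-d_w)^\top g. \tag{2}$$
Control amounts to maximizing $\mathbb E[wR]$ subject to $Z_w=1$ and $d'_w=d_w$. With limited data, the second constraint can be checked against only a small class of test functions $g$.

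## 3 The Density Ratio as a Critic

We illustrate the difficulty with the *decoy MDP*. It has a hub, a waiting state, a goal and $2M$ middle states. Half of the middle states are good and half are bad, and the agent is not told which. The behavior policy is uniform on $\{-1,0,1\}$, and actions matter only at the hub. For an unknown sign $\sigma$:

- action $\sigma$ leads to a uniformly random middle state;
- action $-\sigma$ leads to a uniformly random bad state;
- action $0$ leads to the waiting state, which is left with probability $1/10$ per step for a uniformly random good state.

Bad states return to the hub. Good states lead to the goal, which pays the only reward, 1, and returns to the hub. The three actions earn average rewards $1/5$, $0$ and $1/13$.

All middle states are equally likely under $\mu$. Hence the optimal policy that plays $\sigma$ at the hub and follows $\mu$ elsewhere has a weight $w^\sigma$ that depends only on $\sigma$. The agent merely has to choose between $w^{+1}$ and $w^{-1}$.

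**Proposition 1.** *For every $n$ there is an $M$ such that any algorithm that returns a stationary policy is more than $1/12$-suboptimal, with probability at least $1/3$, on some decoy MDP.*

*Proof.* The data carry no information about $\sigma$ until a middle state is repeated. See Appendix A.1. ∎

A model of the optimal policy's weight is therefore not enough. To expose the decoy $w^{-\sigma}$, the agent needs a test function that separates good states from bad ones. The true density ratio of the decoy's own policy is such a function. This is an instance of a general fact. For a regular $w$, define
$$g_w\doteq\log\frac{\bar c_{\pi_w}}{c_w},\qquad \mathcal E(w)\doteq\mathbb E[w\Delta g_w],\qquad \varphi(x)\doteq x-1+e^{-x}.$$

**Theorem 1 (Flow Certificate Theorem).** *For every regular $w$,*

1. $\mathcal E(w)=\mathbb E[w\,\varphi(\Delta g_w)]$;
2. $\mathcal E(w)\ge Z_w\,\mathrm{KL}(d'_w\,\|\,d_w)$;
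3. $|d_w^\top r_{\pi_w}-J(\pi_w)|\le H(\pi_w)\sqrt{\mathcal E(w)/(2Z_w)}$.

*Proof.* Write $\pi,d,d',Z$ for $\pi_w,d_w,d'_w,Z_w$, and let $u\doteq c_w/\bar c_\pi$. Then $w=u(S)w_\pi$ and $e^{-\Delta g_w}=u(S')/u(S)$. By (1),
$$\mathbb E[w(e^{-\Delta g_w}-1)]=\mathbb E[w_\pi\Delta u]=0,$$
which is part 1. Next, $g_w$ equals $\log(d_\pi/d)$ up to a constant, so (2) gives
$$\mathcal E(w)/Z=\mathrm{KL}(d'\|d)+\mathrm{KL}(d\|d_\pi)-\mathrm{KL}(d'\|d_\pi). \tag{3}$$
Since $d_\pi$ is stationary, the data processing inequality gives $\mathrm{KL}(d'\|d_\pi)\le\mathrm{KL}(d\|d_\pi)$, proving part 2. Finally, $d^\top r_\pi-J(\pi)=(d-d')^\top h_\pi$. Its absolute value is at most $H(\pi)\,\mathrm{TV}(d,d')$, and Pinsker's inequality gives part 3. ∎

Part 2 says that the single test function $g_w$ controls the entire flow residual, although the model need not represent $d'_w$. Part 1 says that the variance of this test is controlled by its mean, since $\varphi(x)\approx x^2/2$ near zero. This is what makes the optimal rate possible.

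## 4 Ratio-Only Actor-Critic

The actor is a class $\mathcal W$ of weights. The critic is built from a class $\mathcal F$ of log ratios.

**Assumption 1.** Every $w\in\mathcal W$ is regular and takes values in $[0,C]$, where $C\ge1$.

**Assumption 2.** For every $w\in\mathcal W$, some $f\in\mathcal F$ satisfies $\mathrm{Var}_{d_\mu}(f-\log\bar c_{\pi_w})\le\zeta^2$.

The critics for $w$ are $\mathcal G_w\doteq\{f-\log c_w:f\in\mathcal F\}$. Let $\mathcal G\doteq\bigcup_w\mathcal G_w$, and fix a finite $\Lambda\ge2+\sup_{g\in\mathcal G}\mathrm{sp}(g)$. Thus $\Lambda$ is logarithmic in the range of the modeled ratios. Assumption 1 bounds only the actor's guesses, and the true weights $w_{\pi_w}$ may be far larger than $C$.

For models that are linear in the ratio itself, the following alternative keeps the critic's problem convex.

**Assumption 2′.** A class $\mathcal C$ contains $\bar c_{\pi_w}$ for every $w\in\mathcal W$, and $1/B\le c/c_w\le B$ for all $c\in\mathcal C$ and $w\in\mathcal W$.

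In that case we set $\mathcal G_w\doteq\{Bc/c_w:c\in\mathcal C\}$, $\Lambda\doteq2B^2+2$ and $\zeta\doteq0$.

Fix an accuracy parameter $\alpha\in(0,1/20]$ and define
$$\psi(x)\doteq x-\frac{x^2}{8\Lambda}=2\Lambda-\frac{(x-4\Lambda)^2}{8\Lambda}.$$
Given $w$, the critic maximizes $\hat{\mathbb E}[w\psi(\Delta g)]$ over $g\in\mathcal G_w$, which is a weighted least-squares problem. Let $V(w)$ be the value it attains. We require only that $V(w)$ be within $\alpha^2/4$ of the supremum. The *score* of $w$ is
$$L(w)\doteq\hat{\mathbb E}[wR]-2\,|\hat{\mathbb E}[w]-1|-\big(V(w)/\alpha^2-1\big)_+ .$$

> **Algorithm 1: ROAC.** Set $\beta\doteq\alpha^5/(8\Lambda^2)$ and $K\doteq\lceil2C^2/(\alpha\beta)\rceil$. Choose any $w_1\in\mathcal W$. For $k=1,\dots,K$:
>
> 1. *Critic.* Let $g_k$ minimize $\hat{\mathbb E}[w_k(\Delta g-4\Lambda)^2]$ over $g\in\mathcal G_{w_k}$.
> 2. *Signal.* Set $j_k\doteq\mathrm{sign}(\hat{\mathbb E}[w_k]-1)$ and $b_k\doteq\mathbb 1\{V(w_k)>\alpha^2\}$. Label each transition with $y_k\doteq R-2j_k-b_k\,\psi(\Delta g_k)/\alpha^2$.
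> 3. *Actor.* Let $w_{k+1}$ minimize $\hat{\mathbb E}[(w-w_k-\beta y_k)^2]$ over $w\in\mathcal W$.
>
> Each regression is solved to additive accuracy $(\alpha\beta/(2C))^2$. Return the iterate among $w_1,\dots,w_K$ with the highest score.

The stated accuracy meets the requirement on $V$. The algorithm uses neither $\zeta$ nor any bound on the bias span.

The analysis uses two quadratics that bracket $\psi$:
$$\psi_-(x)\doteq x-\frac{3x^2}{16\Lambda},\qquad \psi_+(x)\doteq x-\frac{x^2}{16\Lambda}.$$
Let $N$ be the product of the covering numbers at radius $1/n$ of $\mathcal W$ in the supremum norm and of $\mathcal G$ in the span seminorm, with centers taken in the classes.

**Lemma 1.** *Under Assumption 1 and either Assumption 2 or 2′, every $w\in\mathcal W$ has a critic $g\in\mathcal G_w$ with*
$$\mathbb E[w\psi_-(\Delta g)]\ge\tfrac12\mathcal E(w)-10C\zeta^2.$$

*Proof.* Part 1 of Theorem 1 absorbs the quadratic term, and part 2 absorbs the approximation error. See Appendix A.2. ∎

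**Lemma 2.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose*
$$n\ge\frac{44\,C\Lambda\log(6N/\delta)}{\alpha^2}. \tag{4}$$
*With probability at least $1-\delta$, for all $w\in\mathcal W$, $g\in\mathcal G$ and $Y\in\{1,R\}$,*
$$\mathbb E[w\psi_-(\Delta g)]-\frac{\alpha^2}2\le\hat{\mathbb E}[w\psi(\Delta g)]\le\mathbb E[w\psi_+(\Delta g)]+\frac{\alpha^2}2, \tag{5}$$
$$|\hat{\mathbb E}[wY]-\mathbb E[wY]|\le\frac\alpha4(1+Z_w). \tag{6}$$

*Proof.* This is a Chernoff bound on a finite cover. See Appendix A.3. ∎

**Theorem 2 (Global Optimality of ROAC).** *Suppose Assumption 1, either Assumption 2 or 2′, and (4) hold. If $\mathcal W$ is convex, let $\hat w$ be the output of ROAC. For arbitrary $\mathcal W$, one may instead take any $\hat w$ that maximizes $L$ to within $\alpha$. Let $\hat\pi\doteq\pi_{\hat w}$. With probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi)\le6\alpha+H(\hat\pi)\big(3\alpha+5\sqrt C\,\zeta\big)$$
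*for every policy $\pi^*$ such that some $\tilde w\in\mathcal W$ satisfies $\mathbb E[(\sqrt{\tilde w}-\sqrt{w_{\pi^*}})^2]\le\alpha^2/(34\Lambda)$.*

*Proof.* We work on the event of Lemma 2. Put $w^*\doteq w_{\pi^*}$, $J^*\doteq J(\pi^*)$, $e\doteq\sqrt{\tilde w}-\sqrt{w^*}$ and $\xi^2\doteq\mathbb E[e^2]$.

*Step 1: the comparator passes every test.* Let $g\in\mathcal G$. We have $\tilde w-w^*=2\sqrt{\tilde w}\,e-e^2$ and $|\Delta g|\le\Lambda$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E[\tilde w\Delta g]\le2\xi\sqrt{\mathbb E[\tilde w(\Delta g)^2]}+\Lambda\xi^2\le\frac{\mathbb E[\tilde w(\Delta g)^2]}{16\Lambda}+17\Lambda\xi^2 .$$
Hence $\mathbb E[\tilde w\psi_+(\Delta g)]\le\alpha^2/2$. Also $\tilde w-w^*=2\sqrt{w^*}e+e^2$, so $\mathbb E|\tilde w-w^*|\le2\xi+\xi^2\le\alpha/4$. Now (1), (5) and (6) give
$$\sup_{g\in\mathcal G}\hat{\mathbb E}[\tilde w\psi(\Delta g)]\le\alpha^2,\qquad|\hat{\mathbb E}[\tilde w]-1|\le\alpha,\qquad\hat{\mathbb E}[\tilde wR]\ge J^*-\alpha. \tag{7}$$

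*Step 2: the output has a high score.* We claim that
$$L(\hat w)\ge J^*-4\alpha. \tag{8}$$
By (7), $L(\tilde w)\ge J^*-3\alpha$, which proves (8) for an approximate maximizer of $L$.

For ROAC, the score need not be concave. However, (7) also covers the critics fitted to *other* weights. Consequently the affine functions $L_k(w)\doteq\hat{\mathbb E}[wy_k]+2j_k+b_k$ satisfy
$$L_k(w_k)=L(w_k),\qquad L_k(\tilde w)\ge J^*-3\alpha .$$
View weights as vectors indexed by the data, with norm $\|x\|^2\doteq\hat{\mathbb E}[x^2]$. The closure of $\mathcal W$ is convex and has diameter at most $C$. Let $p_k$ be the projection of $w_k+\beta y_k$ onto it. By the Pythagorean inequality and the accuracy of the regression, $\|w_{k+1}-p_k\|\le\alpha\beta/(2C)$. Moreover $|y_k|\le2\Lambda/\alpha^2$, so $\beta^2\|y_k\|^2\le\alpha\beta/2$. Therefore
$$\|w_{k+1}-\tilde w\|^2\le\|p_k-\tilde w\|^2+\alpha\beta\le\|w_k-\tilde w\|^2-2\beta\big(L_k(\tilde w)-L_k(w_k)\big)+\tfrac32\alpha\beta .$$
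Summing over $k$ shows that the average of $L_k(\tilde w)-L(w_k)$ is at most $C^2/(2\beta K)+3\alpha/4\le\alpha$. This proves (8).

*Step 3: a high score certifies the policy.* Let $Z\doteq Z_{\hat w}$ and $\hat Z\doteq\hat{\mathbb E}[\hat w]$. By (8), $L(\hat w)\ge-1/5$. The first two terms of the score sum to at most $\hat Z-2|\hat Z-1|\le1$. It follows that $V(\hat w)\le2.2\alpha^2$ and $\hat Z\in[0.6,2.2]$. By (6), $Z\in[1/2,3]$, and both deviations in (6) are at most $\alpha$ at $\hat w$.

Lemma 1, (5) and the accuracy of the critic give
$$\tfrac12\mathcal E(\hat w)-10C\zeta^2\le(2.2+0.25+0.5)\,\alpha^2 .$$
Since $Z\ge1/2$,
$$\sqrt{\mathcal E(\hat w)/(2Z)}\le\sqrt{6\alpha^2+20C\zeta^2}\le3\alpha+5\sqrt C\,\zeta. \tag{9}$$
Let $\bar r\doteq d_{\hat w}^\top r_{\hat\pi}\in[0,1]$. By (2) and (8),
$$\bar r\ge Z\bar r-|Z-1|\ge\hat{\mathbb E}[\hat wR]-|\hat Z-1|-2\alpha\ge J^*-6\alpha. \tag{10}$$
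Combining (9) and (10) with part 3 of Theorem 1 completes the proof. ∎

In particular, suppose $\zeta=0$ and the actor's policies have bias span at most $H\ge1$. Taking $\alpha$ of order $\varepsilon/H$ gives error $\varepsilon$ from
$$n=O\!\left(\frac{C\,\Lambda\,H^2\log(N/\delta)}{\varepsilon^2}\right) \tag{11}$$
transitions.

**Finite classes:** Let $\Pi$ be any finite class of irreducible policies, and let $\mathcal C$ be a finite class of positive functions containing their ratios. Take $\mathcal F=\log\mathcal C$, and let $\mathcal W$ consist of the functions $c\,\pi/\mu$ that are bounded by $C$. Then $N\le|\Pi||\mathcal C|^3$, and the maximizer of $L$ competes with every $\pi\in\Pi$ such that $w_\pi\le C$.

**Linear and log-linear classes:** Let $\mathcal W$ and $\mathcal F$ (or $\mathcal C$, under Assumption 2′) be linear in $D$ parameters ranging over explicitly given polytopes, with $c_w\ge\eta>0$. The volumetric bound gives $\log N=O(D\log(nC\Lambda/\eta))$. Both regressions are convex quadratic programs, and there are $O(C^2\Lambda^2/\alpha^6)$ of them. ROAC then runs in polynomial time, with no dependence on $|\mathcal S|$.

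**Coverage:** Only the comparator needs an upper bound on its ratio. Markov's inequality gives $d_\mu(\bar c_\pi>e^t)\le e^{-t}$, and hence $\mathbb E_{d_\mu}[(\log\bar c_\pi-t)_+^2]\le2e^{-t}$. If $\mathcal F$ contains the exact log ratios, clipping them above at $\log(2n)$ therefore satisfies Assumption 2 with $\zeta^2=1/n$. This changes only the constant in (11). Small ratios enter logarithmically, through $\Lambda$.

We now give two extensions. For $\hat\gamma<1$ and a distribution $\nu$, let
$$J^{\hat\gamma,\nu}(\pi)\doteq(1-\hat\gamma)\,\nu^\top(I-\hat\gamma P_\pi)^{-1}r_\pi .$$
This is the average reward in the MDP that resets to $\nu$ with probability $1-\hat\gamma$. For $\nu=d_\mu$, that MDP is the chain of Gelada and Bellemare (2019). Its transitions are obtained by replacing each $S'$, with probability $1-\hat\gamma$, by a fresh sample from $\nu$.

**Proposition 2 (Discounting).** *Suppose the hypotheses of Theorem 2 hold for the reset MDP, with ratios still taken relative to $d_\mu$, and that $\nu=d_\mu$ or $\zeta=0$. Then its conclusion holds for $J^{\hat\gamma,\nu}$, with $(1-\hat\gamma)^{-1/2}$ in place of $H(\hat\pi)$.*

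For $\zeta=0$, error $\varepsilon$ in the unnormalized discounted return thus needs $O\big(C\Lambda\log(N/\delta)/((1-\hat\gamma)^3\varepsilon^2)\big)$ transitions. This is the same dependence on $C$, $\hat\gamma$ and $\varepsilon$ as the tabular minimax rate (Li et al., 2024).

The second extension returns to the undiscounted algorithm. If rare restarts are allowed at deployment, no bound on any bias span is needed.

**Proposition 3 (No assumption on target mixing).** *In Theorem 2, suppose also that $w\ge\eta>0$ for all $w\in\mathcal W$, and that $\mathrm{Var}_{d_\mu}(g)\le t_\mu\,\mathbb E[(\Delta g)^2]$ for all $g$. Assume $b\doteq3\alpha+5\sqrt C\zeta\le1$ and set $\hat\gamma\doteq1-b^{2/3}$. On the same event,*
$$J(\pi^*)-J^{\hat\gamma,d_\mu}(\hat\pi)\le6\alpha+\big(1+\sqrt{3Ct_\mu/\eta}\big)\,b^{1/3}.$$

Both propositions are proved in Appendix A.4.

Finally, suppose the data are one trajectory of a behavior chain with mixing time $t_{\rm mix}$. Discard $t_{\rm mix}\lceil\log_2(n/\delta)\rceil$ steps before each retained transition. Given the past, each retained transition is then within total variation $\delta/n$ of a stationary one. All the results above therefore hold with failure probability $2\delta$.

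## 5 A Matching Lower Bound

In tabular MDPs, the leading term of the sample complexity is linear in the bias span (Zurek et al., 2025). One might therefore suspect that the factor $H^2$ in (11) is loose. We show that it is necessary.

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $D\ge1$ be an integer, $C\ge6$, $H\ge80$, $0<\varepsilon\le2^{-13}$ and*
$$n\le c_0\,\frac{CDH^2}{\varepsilon^2}.$$
*Then there is a family of three-action MDPs, sharing the same rewards, $\mu$, $d_\mu$ and classes $\mathcal W,\mathcal F$ of size $2^D$, such that:*

1. *in each MDP, every stationary policy is ergodic and has bias span at most $H$;*
2. *in each MDP, Assumptions 1 and 2 hold with $\zeta=0$ and $\Lambda=3$, and $\mathcal W$ contains the weight of an optimal policy;*
3. *any algorithm that maps $n$ transitions to a stationary policy is more than $\varepsilon$-suboptimal, with probability at least $1/4$, on some MDP in the family.*

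*Part 2 also holds for the convex hulls of $\mathcal W$ and $\mathcal F$, which are $D$-dimensional boxes.*

Here $N\le4^D$ for the finite classes. For constant $\Lambda$ and $\delta$, the bound (11) is therefore optimal up to a constant for finite classes, and up to a logarithm for a linear actor with a log-linear critic.

### 5.1 The Racetrack MDP

Let $T\doteq4\lfloor H/80\rfloor\ge H/40$ and $\kappa\doteq1024\,\varepsilon/T$, so that $\kappa T\le1/8$. A *latent state* $(i,x,z)$ consists of a track $i\in\{1,\dots,D\}$, a position $x\in\{1,\dots,T\}$ and a direction $z\in\{\pm1\}$. Each track is the cycle
$$(i,1,+)\to\dots\to(i,T,+)\to(i,T,-)\to\dots\to(i,1,-)\to(i,1,+).$$
The reward is $r(x)\doteq\mathbb 1\{x>T/2\}$. The actions are $a\in\{-1,0,1\}$, and $\mu$ plays each of $\pm1$ with probability $2/C$.

The dynamics depend on an unknown $\sigma\in\{\pm1\}^D$. With $u\doteq\sigma_ia$, the agent

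- *advances* along its cycle with probability $(1+\kappa zu)/2$;
- *turns* to $(i,x,-z)$ with probability $\kappa(1-zu)/2$;
- *holds* with probability $(1-\kappa)/2$.

At $(i,1,-)$, we subtract $1/4$ from the probability of advancing and assign it to a *restart*, which moves to $(j,1,+)$ for a uniformly random track $j$.

The direction is hidden as follows. Each latent state has $M$ copies, and every transition, including a hold, lands on a uniformly random copy. The $2M$ states that share $(i,x)$ are named by an unknown bijection. The agent sees $i$, $x$ and the name.

### 5.2 Why the Horizon Enters Quadratically

Playing $\sigma_i$ makes turns toward the rewarding end more likely by about $\kappa$. Directions persist for about $T$ steps, so this raises the average reward by order $\kappa T$, which is of order $\varepsilon$.

An agent that could see the turns would learn $\sigma_i$ from about $1/\kappa$ informative transitions. With the direction hidden, a turn looks exactly like a hold. The only visible effect is a change of order $\kappa$ in events of constant probability, and detecting it takes order $1/\kappa^2\asymp H^2/\varepsilon^2$ informative transitions. A fraction $4/(CD)$ of the data is informative about each track. Appendix A.5 gives the proof of Theorem 3.

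## 6 Related Work

The closest work is van der Laan and Kallus (2026), who establish that ratio realizability suffices for policy evaluation. Their fitted iteration uses the KL contraction of the discounted adjoint Bellman operator, and they also treat partial coverage and an undiscounted analogue. We use their contraction in Proposition 2. Theorem 2 instead uses the first term of (3), which needs no contraction, and it addresses policy optimization.

Density ratios were developed for off-policy learning by Hallak and Mannor (2017), Liu et al. (2018) and Gelada and Bellemare (2019). Guarantees for minimax ratio estimators rely on completeness or on a value model (Uehara et al., 2021). Huang et al. (2023) learn policies from density features in finite-horizon low-rank MDPs by enumerating a policy class, and they leave computational efficiency open. Huang and Jiang (2024) develop occupancy-based policy gradients under completeness conditions.

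Several other results concern off-policy control. Zhang et al. (2020) prove convergence of an emphatic actor-critic to approximate stationary points of the excursion objective. Zhan et al. (2022) need the ratio and the value function of one regularized optimal policy, an assumption incomparable with ours. Ozdaglar et al. (2023) also constrain the flow residual of a weight, using a complete class of test functions or, alternatively, a value class. Gabbianelli et al. (2024) obtain an $\varepsilon^{-4}$ rate in average-reward linear MDPs. Zurek et al. (2025) settle the tabular case. They also show that coverage of the optimal stationary distribution cannot by itself give a bound in terms of the optimal policy's span, which is why Theorem 2 involves $H(\hat\pi)$.

Our proofs borrow several ideas. The quantity $\mathcal E$ is an entropy production, and identities like part 1 of Theorem 1 and (3) are familiar in stochastic thermodynamics (Hatano and Sasa, 2001; Esposito and Van den Broeck, 2010). The linear test under Assumption 2′ is of the type used by Donsker and Varadhan (1975). Building tests from the candidates themselves goes back to Yatracos (1985) and was used for value functions by Xie and Jiang (2021). Quadratically penalized critics appear in Dikkala et al. (2020), and the projection argument in Step 2 is that of Zinkevich (2003). The lower bounds hide state identities as in Foster et al. (2022), and the racetrack is modeled on the lifted chain of Diaconis et al. (2000).

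## 7 Conclusions

Models of density ratios suffice to optimize the alternative life objective directly. The ratio model supplies its own critic, global optimization over a convex actor class reduces to least squares, and the minimax sample complexity is of order $CDH^2/\varepsilon^2$ up to logarithmic factors.

Our guarantee asks the model to approximate the ratio of every policy the actor can represent, and Proposition 1 shows that the optimal policy's weight alone is insufficient. We have not determined whether the factor $\Lambda$, or the mixing factor for trajectory data, is necessary. ROAC also replays its data, and attaining the same rate with a one-pass algorithm remains open.

## A Proofs

### A.1 Proof of Proposition 1

Both lower bounds use *groups* of $2M$ states. Each state of a group has a type in $\{\pm\}$ and a copy index in $\{1,\dots,M\}$. In the data, all copy indices are uniform, mutually independent, and independent of the groups, types, actions and rewards. The *visible data* are obtained by replacing each such state by its group.

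**Lemma 3.** *Name the states of each group by an independent, uniformly random bijection. Then the law of the data is within total variation $2n^2/M$ of the law obtained from the visible data by attaching uniformly random names that are distinct within each group.*

*Proof.* There are at most $2n$ copy indices. They are all distinct with probability at least $1-2n^2/M$, and this event is independent of the groups, types, actions and rewards. Conditional on the event and on those variables, the names are uniform subject to being distinct within each group, whatever the types are. ∎

In the decoy MDP the middle states form one group. Under $\mu$, a middle state is good with probability $(\frac12+0+1)/3=\frac12$ for either sign. Both nonzero actions lead from the hub to this group. The law of the visible data therefore does not depend on $\sigma$.

Draw $\sigma$ and the names uniformly, and let $p_a$ be the probability that the returned policy plays $a$ at the hub. By Lemma 3 with $M=12n^2$, the event $p_{-\sigma}\ge p_\sigma$ has probability at least $\frac12-\frac16$. On this event, the renewal-reward formula gives
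$$J=\frac{p_\sigma/2+p_0}{5p_\sigma/2+2p_{-\sigma}+13p_0}\le\frac19<\frac15-\frac1{12}.$$
The probability bound holds on average over the instances, so it holds for one of them. ∎

### A.2 Proof of Lemma 1

Write $\pi,d,d',Z,\mathcal E$ for the quantities associated with $w$.

*Under Assumption 2.* Take the promised $f$ and put $g\doteq f-\log c_w$. Let $e$ be $f-\log\bar c_\pi$ minus its $d_\mu$-mean, so that $\Delta g=\Delta g_w+\Delta e$. Both $S$ and $S'$ have law $d_\mu$, so
$$q\doteq\mathbb E\big[w\,(e(S)^2+e(S')^2)\big]\le2C\zeta^2. \tag{12}$$
We use (2), the Cauchy–Schwarz inequality, the bound $\sum_s(\sqrt{d'}-\sqrt d)^2\le\mathrm{KL}(d'\|d)$ and part 2 of Theorem 1 to obtain
$$|\mathbb E[w\Delta e]|\le Z\Big(2\sum_s(d+d')e^2\Big)^{1/2}\mathrm{KL}(d'\|d)^{1/2}\le\sqrt{2q\mathcal E}\le\frac{\mathcal E}8+4q .$$

Next, $\varphi(x)\ge x^2/(2+|x|)$ for all $x$. For $x\le0$ this follows from $\varphi(x)\ge x^2/2$. For $x\ge0$ it is equivalent to $(2+x)e^{-x}+x-2\ge0$, whose left side vanishes at zero and is nondecreasing. Since $t^2/(2+t)$ increases for $t\ge0$, we get
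$$\min(|x|,\Lambda-2)^2\le\Lambda\varphi(x).$$
Because $|\Delta g|\le\Lambda-2$, we have $|\Delta g|\le\min(|\Delta g_w|,\Lambda-2)+|\Delta e|$. Part 1 of Theorem 1 then gives $\mathbb E[w(\Delta g)^2]\le2\Lambda\mathcal E+4q$. Hence
$$\mathbb E[w\psi_-(\Delta g)]\ge\mathcal E-\frac{\mathcal E}8-4q-\frac{3\mathcal E}8-\frac{3q}{4\Lambda}\ge\frac{\mathcal E}2-5q,$$
and (12) gives the claim.

*Under Assumption 2′.* Let $v\doteq\bar c_\pi/c_w\in[1/B,B]$ and $g\doteq Bv$. For $k\in\{-1,0,1\}$, define
$$I_k\doteq\int_{v(S)}^{v(S')}\Big(1-\frac{v(S)}t\Big)t^k\,dt .$$
These integrate $t^k$ against the same nonnegative measure on $[1/B,B]$, so $0\le I_{\pm1}\le BI_0$. Direct calculation gives
$$I_{-1}=\varphi(\Delta g_w),\qquad I_0=\Delta v-v(S)\,\Delta\log v,\qquad I_1=\tfrac12(\Delta v)^2 .$$
Since $w\,v(S)=w_\pi$, (1) implies $B\,\mathbb E[wI_0]=\mathbb E[w\Delta g]$. Thus $\mathcal E\le\mathbb E[w\Delta g]$ and $\mathbb E[w(\Delta g)^2]\le2B^2\,\mathbb E[w\Delta g]$. As $\Lambda\ge2B^2$, we conclude that $\mathbb E[w\psi_-(\Delta g)]\ge\frac{13}{16}\mathcal E$. ∎

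### A.3 Proof of Lemma 2

Let $\ell\doteq\log(6N/\delta)\ge1$. We use $e^y\le1+y+\frac34y^2$ for $|y|\le1$.

Fix $(w,g)$ in the covers, and put $X\doteq w\psi(\Delta g)$ and $\theta\doteq1/(16C\Lambda)$. Then $|X|\le\frac98w|\Delta g|$, so $|\theta X|\le1$ and $\frac34\mathbb E[X^2]\le C\,\mathbb E[w(\Delta g)^2]$. It follows that
$$\log\mathbb E[e^{\theta X}]\le\theta\,\mathbb E[w\psi_+(\Delta g)],\qquad\log\mathbb E[e^{-\theta X}]\le-\theta\,\mathbb E[w\psi_-(\Delta g)].$$
By Chernoff's bound, each side of (5) holds with $16C\Lambda\ell/n$ in place of $\alpha^2/2$, except with probability $e^{-\ell}$.

On $[-\Lambda,\Lambda]$, the three quadratics are bounded by $\frac{19}{16}\Lambda$ and are $\frac{11}8$-Lipschitz. Moving $(w,g)$ to the nearest point of the covers thus changes each integrand by at most $3C\Lambda/n$. The total slack is at most $22C\Lambda\ell/n\le\alpha^2/2$.

For (6), put $X\doteq wY\in[0,C]$, so that $\mathbb E[X^2]\le CZ_w$. Take $\theta\doteq\sqrt{\ell/(Cn)}\le1/C$. The same argument bounds each one-sided deviation at a point of the cover by
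$$\theta CZ_w+\frac\ell{\theta n}=(1+Z_w)\sqrt{C\ell/n},$$
except with probability $e^{-\ell}$. Passing to all of $\mathcal W$ adds at most $3/n\le\sqrt{C\ell/n}$. By (4), $2\sqrt{C\ell/n}\le2\alpha/\sqrt{88}\le\alpha/4$.

A union bound over at most $6N$ events completes the proof. ∎

### A.4 Proofs of Propositions 2 and 3

*Proposition 2.* The proof of Theorem 2 uses stationarity of $d_\mu$ only in (12). That bound remains true when $\nu=d_\mu$, and it is trivial when $\zeta=0$. Hence (9) and (10) hold in the reset MDP.

There, $d'=\hat\gamma P_\pi^\top d+(1-\hat\gamma)\nu$, and the stationary distribution $d_\pi$ is the fixed point of this map. Joint convexity of KL and data processing give $\mathrm{KL}(d'\|d_\pi)\le\hat\gamma\,\mathrm{KL}(d\|d_\pi)$. By (3), $\mathcal E(w)\ge Z_w(1-\hat\gamma)\mathrm{KL}(d\|d_\pi)$. Pinsker's inequality yields
$$|d^\top r_\pi-J^{\hat\gamma,\nu}(\pi)|\le(1-\hat\gamma)^{-1/2}\sqrt{\mathcal E(w)/(2Z_w)},$$
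which replaces part 3 of Theorem 1. ∎

*Proposition 3.* Write $P,r,d,d',Z$ for the quantities associated with $\hat w$. By (9), part 2 of Theorem 1 and Pinsker's inequality, $\mathrm{TV}(d,d')\le b$.

Let $U\doteq(1-\hat\gamma)(I-\hat\gamma P)^{-1}r$, which takes values in $[0,1]$. From $U=(1-\hat\gamma)r+\hat\gamma PU$ we get $|U-PU|\le1-\hat\gamma$ and
$$|d^\top U-d^\top r|=\frac{\hat\gamma}{1-\hat\gamma}\,|(d'-d)^\top U|\le b^{1/3}.$$
With products taken pointwise,
$$\mathbb E[\hat w(\Delta U)^2]/Z=(d'-d)^\top U^2+2\,d^\top\big(U(U-PU)\big)\le b+2b^{2/3}\le3b^{2/3}.$$
Since $\hat w\ge\eta$, this implies $\mathrm{Var}_{d_\mu}(U)\le3Zt_\mu b^{2/3}/\eta$. Since $d\le(C/Z)d_\mu$, Jensen's inequality gives
$$|(d-d_\mu)^\top U|^2\le\frac CZ\,\mathrm{Var}_{d_\mu}(U)\le\frac{3Ct_\mu}\eta\,b^{2/3}.$$
Finally, $d_\mu^\top U=J^{\hat\gamma,d_\mu}(\hat\pi)$, and $d^\top r\ge J(\pi^*)-6\alpha$ by (10). ∎

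### A.5 Proof of Theorem 3

Take $M\doteq80n^2$. Let $\lambda(u)\doteq(1+\kappa u)/(1-\kappa u)$ and $\lambda\doteq\lambda(1)$. We have $\kappa\le1/32$ and
$$\lambda^{-2T}\ge(1-2\kappa)^{2T}\ge1-4\kappa T\ge\tfrac12. \tag{13}$$
Copies are redrawn at every step, and the dynamics are affine in $u$. Any stationary policy therefore induces a chain on latent states, with $u\in[-1,1]$ obtained by averaging over actions and copies. Its stationary distribution is uniform over the copies of each latent state.

**Step 1: bias span.** Advances, restarts and holds have positive probability under every action, so every policy is ergodic.

At each step, a move other than a hold occurs with probability $(1+\kappa)/2$. Given such a move, a turn has probability at most $2\kappa$, and at $(i,1,-)$ a restart has probability at least $2/5$. By (13), from any state, the next $2T$ such moves include a restart with probability at least $1/5$. The first restart time $\tau$ thus has mean at most $20T$.

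The state after a restart has a fixed law. Up to a constant, $h_\pi(s)$ is therefore the expected sum of $r-J(\pi)$ over the first $\tau$ steps from $s$. Each term lies in $[-J(\pi),1-J(\pi)]$, so $H(\pi)\le20T\le H$.

**Step 2: stationary distributions.** Suppose $u=u_i$ is constant on each track. We claim that the masses $\lambda(u_i)^{x-1}$ are stationary.

Relative to the mass of $(i,x,z)$, its inflow is $(1-\kappa zu_i)/2$ from advances and restarts, $\kappa(1+zu_i)/2$ from turns, and $(1-\kappa)/2$ from holds. At $(i,1,+)$ this uses the fact that every $(j,1,-)$ has mass 1, so restarts return exactly the $1/4$ that they remove. The three terms sum to 1, proving the claim. In particular, $d_\mu$ is uniform.

For an arbitrary policy $\pi$, we claim that
$$d_\pi(s)\ge\frac1{16|\mathcal S|}\quad\text{for all } s. \tag{14}$$
Let $q$ be the latent stationary distribution. If $s^+$ follows $s\ne(i,1,-)$ on its cycle, then
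$$q(s^+)\ge\frac{1-\kappa}2\big(q(s)+q(s^+)\big),$$
so $q(s^+)\ge q(s)/\lambda$. By (13), along the path from $(i,1,+)$ to $(i,1,-)$, each latent state has at least half the mass of any earlier one. Thus $\sum_iq(i,1,-)\ge1/(4T)$. Restarts give $q(j,1,+)\ge1/(16DT)$ for every $j$. Hence $q\ge1/(32DT)$ on all $2DT$ latent states, which is (14).

**Step 3: the optimal policy and the loss.** Let $\pi_\sigma$ play $\sigma_i$ on track $i$, so that $u\equiv1$. By Step 2 and (13), its average reward is
$$J^*=\frac{\lambda^{T/2}}{1+\lambda^{T/2}}\in\left[\tfrac12,\tfrac35\right].$$
Its differential value $h$ depends only on $(x,z)$. Define $G_x\doteq h(x+1,+)-h(x,-)$ for $1\le x<T$, and $G_0\doteq G_T\doteq0$.

Sum the equation $h-P_{\pi_\sigma}h=r-J^*$ against the stationary masses over the positions above $x$. All terms on the left cancel except the two flows across the boundary, each of size $\lambda^{x-1}(1+\kappa)/2$. Therefore
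$$\frac{\lambda^{x-1}(1+\kappa)}2\,G_x=2\sum_{y>x}\lambda^{y-1}(r(y)-J^*)=2\sum_{y\le x}\lambda^{y-1}(J^*-r(y)).$$
The right side is at least $x$ when $x\le T/2$, and at least $\frac45(T-x)$ when $x\ge T/2$. The coefficient on the left is at most $\lambda^T/2<4/5$. Hence $G_x\ge\min(x,T-x)$.

Using $u$ instead of 1 changes the expected next value of $h$ by $-\kappa(1-u)G_x/2$ at $(x,+)$, and by $-\kappa(1-u)G_{x-1}/2$ at $(x,-)$. For every $\pi$,
$$J(\pi)-J^*=d_\pi^\top(P_\pi-P_{\pi_\sigma})h,$$
so $\pi_\sigma$ is optimal.

On the half of the states with $T/4<x\le3T/4$, both $G_x$ and $G_{x-1}$ are at least $T/4$. Let $\bar a_i(\pi)\in[-1,1]$ be the mean action of $\pi$, averaged uniformly over these states of track $i$. It depends only on $\pi$, and not on the hidden bijections. By (14) and $\kappa T/256=4\varepsilon$,
$$J^*-J(\pi)\ge4\varepsilon X,\qquad X\doteq\frac1D\sum_{i=1}^D\big(1-\sigma_i\bar a_i(\pi)\big)\in[0,2]. \tag{15}$$

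**Step 4: the classes.** Let $c^+(s)\propto\lambda^{x-1}$ have mean 1 under $d_\mu$, so that $c^+\le\sqrt2$. Let $\pi_\omega$ play $\omega_i$ on track $i$, and set
$$\mathcal W\doteq\{c^+\pi_\omega/\mu:\omega\in\{\pm1\}^D\},\qquad\mathcal F\doteq\{s\mapsto\omega_i(x-1)\log\lambda:\omega\in\{\pm1\}^D\}.$$
These classes do not depend on the instance, and $w_{\pi_\sigma}\in\mathcal W$.

Every $w$ in the convex hull of $\mathcal W$ is regular, is bounded by $C$, has $c_w=c^+$, and induces a policy that depends only on the track. By Step 2, $\log\bar c_{\pi_w}$ equals $(x-1)\log\lambda(u_i)$ up to a constant. This function lies in the convex hull of $\mathcal F$, and in $\mathcal F$ itself when $w\in\mathcal W$. Every critic has span at most $2T\log\lambda\le\log2$, so $\Lambda=3$ is valid.

**Step 5: information.** Draw $\sigma$ and the bijections uniformly. The groups of Lemma 3 are the pairs $(i,x)$. Changing $\sigma_i$ affects only transitions that start on track $i$ with $a\ne0$, which have probability $4/(CD)$.

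Given $(i,x,a)$, the direction is uniform. The next group is a randomized function, not depending on $\sigma$, of an outcome with the following law.

| Outcome | Probability |
|---|---|
| advance with $z=+$ | $(1+\kappa u)/4$ |
| advance with $z=-$ | $(1-\kappa u)/4-\mathbb 1\{x=1\}/8$ |
| restart | $\mathbb 1\{x=1\}/8$ |
| hold or turn | $1/2$ |

The first two probabilities are at least $1/10$, and each changes by $\kappa/2$ when $u=\pm1$ changes sign. Bounding KL by $\chi^2$, the divergence between the two laws is at most $5\kappa^2$. The divergence between the visible datasets is therefore at most $20n\kappa^2/(CD)$.

With $c_0\doteq2^{-39}$ we have $n\le CD/(250\kappa^2)$, so Pinsker's inequality bounds their total variation distance by $1/5$. By Lemma 3, the laws of the full data given $\sigma_i=1$ and given $\sigma_i=-1$ are within total variation $1/5+4n^2/M=1/4$.

For the returned policy $\hat\pi$, the expectation of $\sigma_i\bar a_i(\hat\pi)$ is thus at most $1/4$ for each $i$. Hence $X$ has mean at least $3/4$. Since $X\le2$, we have $X>1/4$ with probability at least $2/7$. By (15), $\hat\pi$ is then more than $\varepsilon$-suboptimal. This holds on average over the family, and therefore for at least one of its members. ∎
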